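# Simplifying the Convergence Proof of FedGSNR by Nonexpansive Local Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedGSNR is a federated learning (FL) algorithm of Tan, Zhao, Li, and Xu that sets each client's number of local updates from gradient statistics. Its convergence theorem is derived through seven lemmas. In this paper, we replace that derivation with one elementary lemma and a two-step argument, which gives smaller constants and needs no strong convexity. However, the theorem is false as printed, so we prove a corrected statement. The published proof uses an update identity that ignores clients who have finished their local work, and it drops one factor of the smoothness constant. Our bound holds for the actual, unequal step counts and contains an explicit term for the idle clients. Whenever the identity holds, this term is zero and the published bound follows, with the factor restored, on its whole range of parameters. Two one-dimensional examples show that both corrections are necessary.**

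***Index Terms*—Federated learning, local SGD, convergence analysis, objective inconsistency.**

## I. Introduction

Federated learning [7] saves communication by letting clients take several gradient steps between aggregations. When the clients hold different data, these steps pull the local models apart. FedGSNR [12] responds by giving client $k$ its own step count $E_c n_k$. Here $E_c$ is a positive integer ($E_{const}$ in [12]), and $n_k$ measures how well the local gradient matches the global one.

The formula for $n_k$ comes from minimizing a quadratic in one variable. The main theoretical result of [12] is the convergence guarantee, its Theorem 2. It concerns $L$-smooth, $\gamma$-strongly convex losses, batch size $B$, gradient second moment $\sigma^2$ at the optimum $w^*$, and a learning rate

$$0<\eta\le\min\left\{\frac1{8L},\ \frac1{4E_cL}\sqrt{\frac{\gamma}{2BL}}\right\}. \tag{1}$$

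It asserts that the time-averaged model $\hat w_T$ satisfies

$$\mathbb E f(\hat w_T)-f(w^*)\le\frac{8\|w_0-w^*\|^2}{3\eta T}+\frac{80\eta^2E_c^2BL}{3\gamma}\sigma^2+\frac{32\eta}{3}\sigma^2. \tag{2}$$

The derivation of Eq. (2) has two errors. First, the proof of Lemma 9 in [12] moves the average model by the gradients of all clients, although Eq. (16) there freezes a client once its steps are used up. Second, Eq. (23) there multiplies $5L/4$ by $8\eta^2E_c^2BL/\gamma$ and records $L$ in place of $L^2$. Each error alone makes Eq. (2) false. We therefore do not prove the printed statement, and we depart from it in exactly these two respects.

This paper makes three contributions:

- We give a short, self-contained bound for FedGSNR with unequal step counts and convex losses (Theorem 1).
- Under the update identity used in [12], we deduce Eq. (2), with $L^2$ in its middle term, for every $\eta$ in Eq. (1) (Corollary 1). Our own middle term contains no condition number.
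- We prove that neither correction can be omitted (Propositions 1 and 2). In particular, FedGSNR need not converge to $w^*$.

Section II discusses earlier proofs, and Section III fixes the model. Section IV extracts the one property of the step counts that we need. Section V proves the bound, Section VI gives the counterexamples, and Section VII concludes.

## II. Related Work

### A. Convergence Proofs for Local SGD

We track the average of the local models, following Stich [11]. The closest proofs are those of Khaled, Mishchenko, and Richtárik [4], [5], whose technique [12] adapts. Even for exact gradients, [4] uses four lemmas: a gradient-norm bound, an inner-product bound, a one-step recursion, and a drift bound summed over a round. The compact proof in [14] assumes uniform bounds on gradient noise and client dissimilarity, which are unavailable here. Reference [10] obtains finer rates under bounded second-order heterogeneity. All of these works give the clients equal step counts.

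Our ingredients are known. The three-point inequality appears in [3], [4], and we keep in it the negative squared-gradient term from the textbook analysis of gradient descent [8]. Nonexpansiveness of a gradient step underlies the stability analysis of [2], and it has been used to control client drift in [1], [15].

The simplification comes from how they are combined. We bound the drift at time $t$ by the gradients at the same time $t$, and the negative term then absorbs both the drift and the step error. Neither has to be converted into an objective gap, and no sum over a round is needed. We also avoid the strong convexity and the monotone decrease of local losses invoked in [12, Lemma 8].

### B. Unequal Local Updates

Wang et al. [13] showed that averaging after unequal numbers of steps can optimize the wrong objective. Reference [9] treats unequal step counts by correcting the local updates and the aggregation weights. Section VII of [12] argues that the GSNR counts are chosen well enough to be beneficial. Proposition 1 shows that the inconsistency of [13] nevertheless occurs for them. Proposition 2 uses the familiar bias of local steps under unequal curvatures; see, e.g., [6].

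## III. Preliminary

### A. The Objective

The clients have weights $p_k>0$ with $\sum_{k=1}^Kp_k=1$ and data distributions $\mathcal D_k$. The objective is $f(w)=\sum_kp_k\mathbb E_{\xi\sim\mathcal D_k}F(w;\xi)$, and $w^*$ is a minimizer. We use Assumptions 3–5 of [12], except that we allow $\gamma=0$.

*Assumption 1:* Every sample loss $h=F(\cdot\,;\xi)$ satisfies, for all $u,v$,

$$\frac\gamma2\|u-v\|^2\le h(u)-h(v)-\langle\nabla h(v),u-v\rangle\le\frac L2\|u-v\|^2 .$$

*Assumption 2:* $\sum_kp_k\mathbb E_{\xi\sim\mathcal D_k}\|\nabla F(w^*;\xi)\|^2\le\sigma^2$.

We recall two standard consequences of Assumption 1 [8], with proofs. The function $\varphi(u)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$ is nonnegative and $L$-smooth. Hence $0\le\varphi(u-\nabla\varphi(u)/L)\le\varphi(u)-\|\nabla\varphi(u)\|^2/(2L)$, that is,

$$h(v)+\langle\nabla h(v),u-v\rangle+\frac1{2L}\|\nabla h(u)-\nabla h(v)\|^2\le h(u). \tag{3}$$

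Put $\delta=\nabla h(u)-\nabla h(v)$. Adding Eq. (3) to its copy with $u,v$ exchanged gives $\|\delta\|^2\le L\langle\delta,u-v\rangle$. Thus $\nabla h$ is $L$-Lipschitz, and expanding the square shows that a gradient step is nonexpansive:

$$\|u-v-\eta\delta\|\le\|u-v\|\qquad(0\le\eta\le2/L). \tag{4}$$

### B. FedGSNR

We use the model analyzed in [12, Sec. VI], with full participation, a constant learning rate, and exact gradient moments.

At a point $x$, let $\mu_k$ and $\Sigma_k$ be the mean and covariance of $\nabla F(x;\xi)$ under $\mathcal D_k$. Let $\mu_g$ and $\Sigma_g$ be those under the mixture $\sum_kp_k\mathcal D_k$. For $i=k$ or $g$, put $\rho_i^2=\|\mu_i\|^2+\operatorname{tr}(\Sigma_i)/B$. The step counts at $x$ are

$$E_k=\lfloor E_cn_k\rfloor,\qquad n_k=\max\left\{0,\ \frac{\langle\mu_k,\mu_g\rangle+\operatorname{tr}\big((\Sigma_k\Sigma_g)^{1/2}\big)/B}{\rho_k^2}\right\}, \tag{5}$$

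with $n_k=0$ if $\rho_k=0$.

For every time $t$ and client $k$, let $F_t^k$ be the average loss on $b$ fresh independent samples from $\mathcal D_k$. Any fixed $1\le b\le B$ is allowed, which covers both single-sample and mini-batch updates. These batch losses inherit Assumptions 1 and 2.

A round starts at a time $s$ with all clients at a common model $x$, which is initially $w_0$. Its length is fixed when it starts and is at least $\max\{1,E_1,\dots,E_K\}$. This includes padding all rounds to a constant length, as in [12]. During the round, client $k$ is *active* at time $t$ if $t-s<E_k$ and *idle* otherwise. With $g_t^k=\nabla F_t^k(w_t^k)$,

$$w_{t+1}^k=\begin{cases}w_t^k-\eta g_t^k,&k\text{ active},\\ w_t^k,&k\text{ idle}.\end{cases}$$

When the round ends, the local models are replaced by their weighted average.

Write $\bar w_t=\sum_kp_kw_t^k$, $\zeta_t=\bar w_t-w^*$, and $\hat w_T=\frac1T\sum_{t<T}\bar w_t$. Aggregation does not change the average, so

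$$\zeta_{t+1}=\zeta_t-\eta v_t,\qquad v_t=\sum_{k\text{ active}}p_kg_t^k. \tag{6}$$

The remaining gradients define the *idle term*

$$I_T=\frac1T\sum_{t<T}\mathbb E\langle d_t,\zeta_t\rangle,\qquad d_t=\sum_{k\text{ idle}}p_kg_t^k .$$

In place of Eq. (6), the proof in [12] uses the identity

$$\bar w_{t+1}=\bar w_t-\eta\sum_{k=1}^Kp_kg_t^k. \tag{7}$$

This says precisely that $d_t=0$, and so it implies $I_T=0$.

All iterates and gradients are square integrable, by induction from $\|\nabla F_t^k(w)\|\le\|\nabla F_t^k(w^*)\|+L\|w-w^*\|$.

## IV. GSNR Step Counts Obey a Common Budget

A GSNR count can be arbitrarily large, but only for a client whose gradient is relatively small. Let

$$m_k(x)^2=\mathbb E\|\nabla F_t^k(x)\|^2=\|\mu_k\|^2+\operatorname{tr}(\Sigma_k)/b .$$

We say that step counts chosen at $x$ have *budget $H$* if

$$\sum_kp_kE_k^2\,m_k(x)^2\le H^2\sum_kp_k\,m_k(x)^2. \tag{8}$$

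For example, any counts $E_k\le H$ have budget $H$. The first inequality in the next proof is also observed in [12, Eq. (19)].

*Lemma 1:* The counts in Eq. (5) have budget $E_c\sqrt B$.

*Proof:* The trace in Eq. (5) is the sum of the singular values of $\Sigma_k^{1/2}\Sigma_g^{1/2}$. It is therefore at most the product of the Frobenius norms, $\sqrt{\operatorname{tr}\Sigma_k\operatorname{tr}\Sigma_g}$. Cauchy–Schwarz now gives $n_k\rho_k\le\rho_g$.

The expression $\rho^2=(1-\frac1B)\|\mu\|^2+\frac1B\mathbb E\|\nabla F(x;\xi)\|^2$ is convex in the distribution of $\xi$, so $\rho_g^2\le\sum_jp_j\rho_j^2$. Since $\rho_k^2\le m_k^2\le B\rho_k^2$, we get

$$E_k^2m_k^2\le E_c^2B\rho_g^2\le E_c^2B\sum_jp_jm_j^2 .$$

Averaging over $k$ gives Eq. (8). ■

## V. Convergence Analysis

*Theorem 1:* Let Assumptions 1 and 2 hold with $\gamma\ge0$. Suppose the step counts of every round are chosen at its start and have budget $H\ge1$. If $0<\eta\le\frac1{4LH}$, then for every $T\ge1$,

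$$\mathbb Ef(\hat w_T)-f(w^*)\le\frac{\|w_0-w^*\|^2}{2\eta T}+2\eta^2H^2L\sigma^2+\eta\sigma^2+I_T. \tag{9}$$

*Proof:* For a family of random vectors $u^1,\dots,u^K$, define the norm $N(u^k)=(\mathbb E\sum_kp_k\|u^k\|^2)^{1/2}$. Fix $t$, and let $s$ and $x$ be the starting time and starting model of the round containing $t$. Put

$$U=N(w_t^k-x),\qquad G=N(g_t^k),\qquad A=N\big(g_t^k-\nabla F_t^k(w^*)\big).$$

*1) The Current Gradients Bound the Drift:* Compare an active step from $w_j^k$ with the step that the same batch would take from $x$. By Eq. (4),

$$\|w_{j+1}^k-x\|\le\|w_j^k-x\|+\eta\|\nabla F_j^k(x)\|\qquad(s\le j<t).$$

Idle steps do not move the model, so $\|w_t^k-x\|\le\eta\sum_{j=s}^{s+E_k-1}\|\nabla F_j^k(x)\|$.

The history at the start of a round determines $x$, the counts, and whether the round contains $t$. Given that history, each $\|\nabla F_j^k(x)\|$ with $j\ge s$ has second moment $m_k(x)^2$. The triangle inequality, Eq. (8), and the Lipschitz property give, in turn,

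$$U\le\eta N\big(E_km_k(x)\big)\le\eta H\,N\big(\nabla F_t^k(x)\big)\le\eta H(G+LU).$$

Since $\eta HL\le\frac14$, we have $U\le\frac43\eta HG$, and hence

$$U^2\le2\eta^2H^2G^2. \tag{10}$$

*2) One Negative Term Absorbs the Gradients:* Apply Eq. (3) to $F_t^k$ with $(u,v)=(w^*,w_t^k)$, and add the smoothness bound with $(u,v)=(\bar w_t,w_t^k)$:

$$F_t^k(\bar w_t)-F_t^k(w^*)\le\langle g_t^k,\zeta_t\rangle+\frac L2\|w_t^k-\bar w_t\|^2-\frac1{2L}\|g_t^k-\nabla F_t^k(w^*)\|^2 .$$

Average over $k$ and take expectations. The batches at time $t$ are independent of $\bar w_t$, and $\bar w_t$ minimizes $y\mapsto\sum_kp_k\|w_t^k-y\|^2$. Therefore

$$\mathbb Ef(\bar w_t)-f(w^*)\le\mathbb E\langle v_t+d_t,\zeta_t\rangle+\frac L2U^2-\frac{A^2}{2L}.$$

Eq. (6) gives $2\eta\langle v_t,\zeta_t\rangle=\|\zeta_t\|^2-\|\zeta_{t+1}\|^2+\eta^2\|v_t\|^2$, and Jensen's inequality gives $\mathbb E\|v_t\|^2\le G^2$. With Eq. (10) and $c=\eta+2\eta^2H^2L$, we obtain

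$$\mathbb Ef(\bar w_t)-f(w^*)\le\frac{\mathbb E\|\zeta_t\|^2-\mathbb E\|\zeta_{t+1}\|^2}{2\eta}+\mathbb E\langle d_t,\zeta_t\rangle+\left[\frac c2G^2-\frac{A^2}{2L}\right].$$

The bracket is at most $c\sigma^2$, because $G^2\le2A^2+2\sigma^2$ and $c\le\frac1{4L}+\frac1{8L}<\frac1{2L}$. Average over $t<T$. The first term telescopes, and convexity of $f$ yields Eq. (9). ■

*Corollary 1 (Theorem 2 of [12], Corrected):* Let Assumptions 1 and 2 hold with $\gamma>0$, and let $\eta$ satisfy Eq. (1). Then FedGSNR satisfies

$$\mathbb Ef(\hat w_T)-f(w^*)\le\frac{\|w_0-w^*\|^2}{2\eta T}+2\eta^2E_c^2BL\sigma^2+\eta\sigma^2+I_T .$$

If Eq. (7) holds for $t<T$, or more generally if $I_T\le0$, it follows that

$$\mathbb Ef(\hat w_T)-f(w^*)\le\frac{8\|w_0-w^*\|^2}{3\eta T}+\frac{80\eta^2E_c^2BL^2}{3\gamma}\sigma^2+\frac{32\eta}3\sigma^2. \tag{11}$$

If also $\gamma\le40/3$, then Eq. (2) holds as printed.

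*Proof:* By Lemma 1 we may take $H=E_c\sqrt B$. Since $\gamma\le L$, Eq. (1) implies $\eta\le1/(4LH)$, so Theorem 1 applies. The last two claims follow from $2\le80L/(3\gamma)$ and, when $\gamma\le40/3$, from $2\le80/(3\gamma)$. ■

In particular, when $I_T\le0$ and $E_c,B$ are fixed, the choice $\eta=1/(8L\sqrt T)$ gives the rate $\mathcal O(1/\sqrt T)$.

*Remark 1:* The same argument recovers the heterogeneous-data theorem of [5], including its linear speedup. Suppose that $p_k=1/K$, no client is ever idle, and rounds have length at most $\tau$. At most $\tau-1$ steps of a round precede time $t$, so the first step of the proof holds with $H=\tau-1$. The vectors $\nabla F_t^k(w^*)$ are independent and their average has mean zero, so in the second step we may use $\mathbb E\|v_t\|^2\le2A^2+2\sigma^2/K$. For $\eta\le1/(4L\max\{1,\tau-1\})$, the bound becomes

$$\frac{\|w_0-w^*\|^2}{2\eta T}+\frac{\eta\sigma^2}K+2\eta^2(\tau-1)^2L\sigma^2 .$$

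The constants $\frac12,1,2$ replace the constants $4,20,16$ of [5].

## VI. Detailed Analysis of the Corrections

Both examples have dimension one, two clients of weight $\frac12$, and $B=b=1$. Both $n_k$ are positive in every round considered, so the rule in [12, Algorithm 1] that discards clients with $n_k=0$ plays no role.

### A. The Necessity of the Idle Term

*Proposition 1:* Let $F(w;\xi)=\frac12(w-\xi)^2$. Let $\xi=-1$ on client 1, and let $\xi$ be uniform on $\{\frac12,\frac32\}$ on client 2. Suppose that $E_c$ is a multiple of 3, $\eta E_c\le1$, and $w_0\ge\frac1{10}$. Then, on every sample path and for every $T$, FedGSNR satisfies

$$f(\hat w_T)-f(w^*)\ge\frac1{800}.$$

*Proof:* Here $L=\gamma=1$, $w^*=0$, $\sigma^2=\frac98$, and $f(w)-f(w^*)=w^2/2$. At a point $x$,

$$(\mu_1,\mu_2,\mu_g)=(x+1,\ x-1,\ x),\qquad(\Sigma_1,\Sigma_2,\Sigma_g)=(0,\ \tfrac14,\ \tfrac98).$$

For $x>0$, Eq. (5) gives

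$$n_1=\frac x{1+x},\qquad n_2=\frac{x^2-x+\sqrt{9/32}}{(x-1)^2+1/4}\ge\frac13 .$$

The last inequality follows from $\sqrt{9/32}>\frac12$ and $2x^2-x+\frac14>0$.

Put $\theta=\eta E_c$, and consider a round that starts at $x\ge\frac1{10}$. After $j\le E_1$ steps, client 1 is at

$$-1+(1-\eta)^j(1+x)\ge x-\eta j(1+x)\ge(1-\theta)x\ge\frac{1-\theta}{10}.$$

Each step of client 2 sends $w$ to at least $(1-\eta)w+\eta/2$. After $j$ steps, its model is therefore at least

$$\frac1{10}+\frac25\big(1-(1-\eta)^j\big).$$

Since $E_2\ge E_c/3$, we have $(1-\eta)^{E_2}\le(1+\theta/3)^{-1}\le1-\theta/4$. So client 2 ends the round at or above $(1+\theta)/10$, and the next round again starts at or above $\frac1{10}$.

By induction, $w_t^1\ge0$ and $w_t^2\ge\frac1{10}$ at all times. Hence every $\bar w_t$ is at least $\frac1{20}$, and so is $\hat w_T$. ■

Now fix $E_c$ and take $\eta=1/(8\sqrt T)$. For large $T$, Eq. (1) holds, and the right sides of Eqs. (2) and (11) tend to zero. Thus both bounds fail without a condition on the idle clients, and so does Corollary 2 of [12]. The lower bound holds for every $\bar w_t$, so no change of constants, padding, or averaging weights restores convergence.

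### B. The Necessity of the Second Factor of $L$

*Proposition 2:* Eq. (2) can fail under Assumptions 1 and 2 and Eq. (1), even when no client is idle before time $T$.

*Proof:* Let $\xi$ be uniform on $\{-4,4\}$, and let $\lambda>0$. Give the two clients the sample losses

$$\lambda\big(\tfrac12w^2+(\xi-3)w\big)\qquad\text{and}\qquad\lambda\big(w^2+(\xi+3)w\big).$$

Then $f(w)=\frac34\lambda w^2$, $w^*=0$, $\gamma=\lambda$, $L=2\lambda$, and $\sigma^2=25\lambda^2$.

Start at $w_0=0$. There $\mu_g=0$, $\mu_k^2=9\lambda^2$, $\Sigma_k=16\lambda^2$, and $\Sigma_g=25\lambda^2$, so $n_1=n_2=\frac45$. Let $T$ be a multiple of 4, and set $E_c=5T/4$ and $\eta=1/(20\lambda T)$. Eq. (1) holds, and both clients take exactly $T$ steps in the first round.

Solving the two linear recursions for the means gives, for $t\le T$,

$$\mathbb E\bar w_t=\frac34\left[1-2\Big(1-\frac1{20T}\Big)^t+\Big(1-\frac1{10T}\Big)^t\right].$$

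This does not depend on $\lambda$. As $T\to\infty$,

$$\mathbb E\hat w_T\to\frac34\int_0^1(1-e^{-u/20})^2\,du>0 .$$

Choose $\lambda=T$. The left side of Eq. (2) is at least $\frac34T(\mathbb E\hat w_T)^2$, which tends to infinity. The right side equals $\frac{125}{24}+\frac{40}3$ for every $T$. ■

## VII. Conclusion

In this paper, we proved a corrected convergence theorem for FedGSNR from a budget on the step counts, the nonexpansiveness of a gradient step, and one three-point inequality. The proof needs only convexity and improves every constant of the corrected bound. The printed theorem is false for two independent reasons. The missing factor of $L$ is easily restored. The idle term reflects a real bias of the algorithm, so an unconditional guarantee of convergence to $w^*$ would require changing the algorithm itself.
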